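# Large Coefficients and Logarithmically Many Pixels Determine Every Robust Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsifying front ends were proposed as one way to make a classifier robust to $\ell_\infty$-bounded perturbations. We prove a converse. Let $N$-dimensional data have independent coefficients, with arbitrary distributions, in an arbitrary dictionary. Any classifier that withstands perturbations of a fixed fraction of the pixel standard deviation is then determined, up to a small error, by the thresholded coefficients and $O(\log N)$ adaptively chosen pixels. For Gaussian data with any covariance, the pixels alone suffice. The order $\log N$ is optimal, and no fixed power of $\log N$ suffices for features chosen in advance. The main tool is a coordinate-free influence inequality in Gaussian space.

## I. Introduction

Marzi, Gopalakrishnan, Madhow and Pedarsani [1] showed that keeping only the largest coefficients of a sparse input attenuates $\ell_\infty$ attacks on a linear classifier. They were guided by the intuition that robust perception attends to a few prominent features. Their analysis shows that such a design is sufficient for attenuation, for random linear classifiers at high SNR. It leaves open whether robustness *requires* this structure. A deep network might conceivably be robust by combining a great many faint features in a complicated way.

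We show that it cannot, in two broad data models and with no assumption on the architecture. Once the prominent coefficients are known, everything else that a robust classifier uses can be learned from logarithmically many pixels. The locations of these pixels must depend on the input, just as the support of a sparse representation does.

**Contributions:** Let $\sigma^2$ bound the variance of each pixel, and let $\sigma^2/d$ be the target mean squared error.

- For Gaussian data with any covariance, every function that is 1-Lipschitz in $\ell_\infty$ can be estimated from $d^{O(d)}\log N$ adaptively chosen pixels (Theorem 1).
- The same holds for independent coefficients in any dictionary, given the output of a thresholding front end (Theorem 2). There is no condition on sparsity level, coherence or SNR.
- Order $\log N$ measurements are necessary, and non-adaptive linear front ends need $(\log N)^{\Omega(d)}$ measurements (Theorem 3).
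- On stationary Gaussian data, a balanced shift-invariant classifier can be robust only if one Fourier mode carries an $\Omega(1/\log N)$ fraction of the energy (Corollary 1).

## II. Related Work

The defense of [1] was carried over to neural networks in [2] through a locally linear model. Pal, Sulam and Vidal [3] showed that robust classification requires concentrated data. Our results describe the robust classifiers themselves.

Mathematically, these are junta theorems in the tradition of Kahn, Kalai and Linial [4], Friedgut [5] and Hatami [6]. The closest is due to Austin [7]. He proved that under a product measure with connected, locally connected support, every $\ell_\infty$-Lipschitz function is close to a function of boundedly many coordinates. He asked which other measures admit an analogue. Theorems 1 and 3 answer this for general Gaussian measures: the bounded version fails, and the right substitute is a decision tree of logarithmic depth.

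Influence inequalities beyond product measures appear in [8], [9], under commutation or bounded-degree hypotheses that a general covariance does not satisfy. The sparsification theorems of [10], [11] allow any covariance. They concern suprema, and their error is a fraction of the expected supremum, which can be of order $\sigma\sqrt{\log N}$. We treat all Lipschitz functions, with error a fraction of $\sigma$.

Several ingredients are borrowed. The base case of Lemma 2 is the Gaussian-width estimate of Eldan [12]. Lemma 1 was suggested by the weak monotonicity of quantum entropy [13], although its proof is direct. Lemma 3 is a one-sided barrier argument in the manner of Batson, Spielman and Srivastava [14]. Lemmas 6 and 7 build on the invariance principle [15], softmax smoothing [16] and the random-order Lindeberg method [17].

## III. Problem Formulation

### A. Preliminaries

We take $N\ge3$ and write $L=\log N$. The symbol $|\cdot|$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|$ is the operator norm. The letters $C,c$ denote positive absolute constants, which may change between lines, and $d\geq 2$ is an integer. The letter $z$ denotes a standard Gaussian vector. A function is *smooth* if it is $C^\infty$ and all its derivatives grow at most polynomially.

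We use three standard facts.

*Hermite expansion.* For smooth $F$, put $T_k=\mathbb E\nabla^kF(z)$ and $M_F=\mathbb E[\nabla F\nabla F^T]$. Then
$$\operatorname{var}F=\sum_{k\ge1}\frac{|T_k|^2}{k!},\qquad u^TM_Fu=\sum_{k\ge1}\frac{|T_k(u,\cdot)|^2}{(k-1)!}.\tag{1}$$

*Hypercontractivity* [18]. Let $U_\rho F(z)=\mathbb E_{z'}F(\rho z+\sqrt{1-\rho^2}\,z')$. Then $\|U_\rho F\|_{L^q}\le\|F\|_{L^2}$ for $q\le1+\rho^{-2}$. This holds for vector-valued $F$ too, since $|U_\rho F|\le U_\rho|F|$.

*Maximal inequalities.* The largest absolute value of $N$ centered Gaussians of variance at most $\nu^2$ has mean at most $\nu\sqrt{2\log 2N}$. If $Y_j\in\mathbb R^N$ are independent and centered, with $\|Y_j\|_\infty\le b$ and $\sum_j\mathbb EY_j[i]^2\le\nu^2$ for all $i$, then Bernstein's inequality gives
$$\Big(\mathbb E\big\|\textstyle\sum_jY_j\big\|_\infty^2\Big)^{1/2}\le C(\nu\sqrt L+bL).\tag{2}$$

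### B. System Model

The data is a random vector $x\in\mathbb R^N$ whose coordinates, called pixels, have variance at most $\sigma^2$. We consider two models.

- *Gaussian data:* $x$ is Gaussian, with any mean and covariance.
- *Sparse coding data:* $x=\sum_jc_j\psi_j$ is a finite sum, where the atoms $\psi_j\in\mathbb R^N$ are arbitrary and the coefficients $c_j$ are independent.

A *robust score* is a function $g:\mathbb R^N\to\mathbb R$ with $|g(x+e)-g(x)|\le\|e\|_\infty$ for all $x,e$.

Every nonconstant binary classifier has a robust score, namely the signed $\ell_\infty$ distance to its decision boundary. Suppose that an attack of size $\epsilon$ can change the decision with probability at most $\beta$. Then, by Markov's inequality, any estimate $\hat g$ of this score satisfies
$$\Pr(\operatorname{sgn}\hat g\ne\text{decision})\le\beta+\mathbb E(g(x)-\hat g)^2/\epsilon^2.\tag{3}$$
It therefore suffices to estimate robust scores in mean square.

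## IV. Sparsity-based Front End

### A. Pre-processing Function

Set $\tau=\sigma L^{-10}$. The front end $\mathcal H_\tau$ keeps the coefficients whose contribution to some pixel exceeds $\tau$:
$$\mathcal H_\tau(c)_j=c_j\,\mathbf 1\{|c_j|\,\|\psi_j\|_\infty>\tau\}.$$
When the atoms form a basis, this is hard thresholding of the transform of $x$.

### B. Adaptive and Fixed Measurements

A *$Q$-pixel reader* is a decision tree. It inspects at most $Q$ distinct pixels, choosing each location as a measurable function of the values already seen, and then outputs a number. The locations and values form its *transcript*.

A *fixed linear front end* takes $Q$ linear measurements of $x$. These may depend on $g$ and on the law of $x$, but not on the sample. Principal component analysis is an example.

We use readers to describe what a robust classifier computes on the data. We do not claim that the reader itself resists attack, or that it can be found efficiently.

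## V. Analytical Results

### A. Characterizing the Low Influence Regime

Fix $v_1,\dots,v_N\in\mathbb R^n$ with $|v_i|\le1$, and let $V$ be the matrix with these rows. Put $\mathcal C=\operatorname{conv}\{\pm v_i\}$. For smooth $F$, define the *defect* $\zeta(F)$ by
$$\zeta(F)^2=\mathbb E\operatorname{dist}(\nabla F(z),\mathcal C)^2.$$
If $F(z)=g(\mu+Vz)$ for a smooth robust score $g$, then $\|\nabla g\|_1\le1$, so the defect is zero. Nonzero defects will be needed for Theorem 2.

**Proposition 1.** *Let $\Pi$ be an orthogonal projection with $\|\Pi M_F\Pi\|\le\eta\le1$. Then*
$$\operatorname{var}F\le\operatorname{tr}\big((I-\Pi)M_F\big)+\frac{\operatorname{tr}M_F}{d}+d^{Cd}\big((\eta L)^{1/5}+\zeta(F)^2\big).$$

*Remark.* Taking $\Pi=I$, a robust score is nearly constant unless some direction has influence $\Omega(1/\log N)$. The usual hypercontractive argument controls Hermite degree $k$ only when $\eta L^{k-1}$ is small. Here the first power of $L$ works in every degree.

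*Proof.* For a tensor $S$, let $S_{(r)}$ be the matrix whose rows are indexed by slot $r$ and whose columns are indexed by the other slots. Write $\|S\|_{(r)}=\|S_{(r)}\|$.

Contracting one slot with a Gaussian vector can create large singular values in another slot. The first lemma says that this rarely happens in two slots at once.

**Lemma 1.** *Let $S$ have $k\ge3$ slots, with $\|S\|_{(1)},\|S\|_{(2)}\le\lambda$, and let $X=S(\cdot,\dots,\cdot,z)$. For $\Lambda>0$, let $P_r$ be the spectral projection of $X_{(r)}X_{(r)}^T$ onto $(\Lambda^2,\infty)$, acting in slot $r$. Then*
$$\mathbb E|P_1P_2X|^2\le7(\lambda/\Lambda)|S|^2.$$

*Proof.* Write $X=\sum_\alpha z_\alpha S_\alpha$. Put $R_r=(X_{(r)}X_{(r)}^T+\Lambda^2I)^{-1}$ and $\phi_r=I-\Lambda^2R_r$. Operators in different slots commute, and $P_r\preceq2\phi_r$. Hence $|P_1P_2X|^2\le4\langle X,\phi_1\phi_2X\rangle$. Gaussian integration by parts gives
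$$\mathbb E\langle X,\phi_1\phi_2X\rangle=\sum_\alpha\mathbb E\Big[\langle\phi_2S_\alpha,\phi_1S_\alpha\rangle+\langle\phi_2S_\alpha,(\partial_\alpha\phi_1)X\rangle+\langle\phi_1S_\alpha,(\partial_\alpha\phi_2)X\rangle\Big].\tag{4}$$

For the left factors, the inequality $s^2/(s+\Lambda^2)^2\le s/(4\Lambda^2)$ gives
$$\sum_\alpha|\phi_rS_\alpha|^2\le\lambda^2\operatorname{tr}\phi_r^2\le\frac{\lambda^2|X|^2}{4\Lambda^2}.$$

For the right factors, flatten along slot $r$ and drop the index $r$. Then
$$(\partial_\alpha\phi)X=(\Lambda^2R)S_\alpha(X^TRX)+(\Lambda RX)S_\alpha^T(\Lambda RX).$$
Here $\|\Lambda^2R\|\le1$, $\|X^TRX\|\le1$ and $\|\Lambda RX\|\le\frac12$. Thus $|(\partial_\alpha\phi)X|\le\frac54|S_\alpha|$.

By Cauchy–Schwarz and $\mathbb E|X|\le|S|$, the right side of (4) is at most $(1+\frac54+\frac54)\frac{\lambda}{2\Lambda}|S|^2$. ∎

This permits an induction in which one slot is exempt from the hypothesis. We always contract the exempt slot, and doing so creates at most one new exempt slot.

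**Lemma 2.** *Let $k\ge2$, and let $z_1,\dots,z_k$ be independent standard Gaussian vectors. Let $F(z_1,\dots,z_k)$ be smooth, with $\mathbb E\max_r\operatorname{dist}(\nabla_{z_r}F,\mathcal C)^2\le\zeta^2$. If $\|S\|_{(r)}\le\lambda$ for all slots $r$ except at most one, then*
$$\big|\mathbb E[F\cdot S(z_1,\dots,z_k)]\big|\le A_k\big((\lambda\sqrt L)^{1/4}|S|^{3/4}+\zeta|S|\big),\qquad A_k\le k^{Ck}.$$

*Proof.* For $k=2$, the matrix $S$ has $\|S\|\le\lambda$. Integration by parts shows that the left side equals $|\mathbb E\langle\nabla_{z_1}F,Sz_2\rangle|$. This is at most
$$\mathbb E\max_i|\langle v_i,Sz_2\rangle|+\zeta|S|\le\min(C\lambda\sqrt L,|S|)+\zeta|S|,$$
which suffices.

Let $k\ge3$, and assume that the exempt slot is the last. Condition on $z_k$ and put $X=S(\cdot,\dots,\cdot,z_k)$. In each slot $r<k$, use an eigenbasis of $X_{(r)}X_{(r)}^T$. The *level* of a basis vector is the least $j\ge0$ such that its eigenvalue is at most $4^j\lambda^2$. Each entry of $X$ thus has $k-1$ levels.

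Group the entries by their second largest level $j$, counted with multiplicity. Subdivide each group as follows.

- If some slot has level above $j$, record that slot and the first slot of level $j$.
- Otherwise, record the first two slots of level $j$.

There are at most $2k^2$ classes $B$ for each $j$. Each class is a product of sets of levels, one set per slot. The corresponding piece $X_B$ is therefore obtained from $X$ by applying a spectral projection in each slot. It follows that $\|X_B\|_{(r)}\le2^j\lambda$ in all slots except at most one.

For $j\ge1$, apply Lemma 1 to the two recorded slots, with $\Lambda=2^{j-1}\lambda$. This gives
$$\mathbb E|X_B|^2\le14\cdot2^{-j}|S|^2,$$
and the same bound is trivial for $j=0$.

Now apply the induction hypothesis to $F(\cdot,z_k)$ and each $X_B$. The conditional value of $\zeta^2$ has mean at most $\zeta^2$. Averaging over $z_k$, with Jensen's inequality and Cauchy–Schwarz, bounds the left side of the lemma by
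$$Ck^2A_{k-1}\sum_{j\ge0}\Big(2^{j/4-3j/8}(\lambda\sqrt L)^{1/4}|S|^{3/4}+2^{-j/2}\zeta|S|\Big).$$
Both series converge, so we may take $A_k=Ck^2A_{k-1}$. ∎

We return to the proposition. Put $S_k=\Pi^{\otimes k}T_k$. The symmetry of $T_k$ and (1) give
$$\sum_{k\geq 1}\frac{|T_k-S_k|^2}{k!}\le\operatorname{tr}\big((I-\Pi)M_F\big),\qquad\sum_{k>d}\frac{|S_k|^2}{k!}\le\frac{\operatorname{tr}M_F}d.$$
Also by (1), $\|S_k\|_{(r)}^2\le(k-1)!\,\eta$ in every slot. In particular, $|S_1|^2\le\eta$.

For $2\le k\le d$, apply Lemma 2 to $S_k$ and the function $\sqrt k\,F\big((z_1+\dots+z_k)/\sqrt k\big)$. Integrating by parts in each variable, the expectation in that lemma equals $k^{(1-k)/2}|S_k|^2$. Hence
$$|S_k|^2\le k^{Ck}\big((\eta L)^{1/8}|S_k|^{3/4}+\zeta(F)|S_k|\big).$$
Solving gives $|S_k|^2\le k^{Ck}\big((\eta L)^{1/5}+\zeta(F)^2\big)$. Since $|T_k|^2=|S_k|^2+|T_k-S_k|^2$, summing over $k$ completes the proof. ∎

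### B. Gaussian Data

**Theorem 1.** *For Gaussian data and any robust score $g$, there is a reader of at most $d^{Cd}\log N$ pixels whose output satisfies*
$$\mathbb E(g(x)-\hat g)^2\le\sigma^2/d.$$

*Remark.* By (3), any classifier agrees with such a reader except with probability $\beta+\sigma^2/(d\epsilon^2)$. At a fixed ratio $\epsilon/\sigma$ and a fixed accuracy, $O(\log N)$ pixels suffice.

*Proof.* We first show that a few pixels account for all influential directions.

**Lemma 3.** *Let $M=\sum_ip_iv_iv_i^T$ for a probability vector $p$. For every $m\geq 1$ there are indices $i_1,\dots,i_m$ such that $u^TMu\le3|u|^2/m$ whenever $u\perp v_{i_1},\dots,v_{i_m}$.*

*Proof.* We choose the indices so that
$$A_s=I+\sum_{r\le s}v_{i_r}v_{i_r}^T-\frac s3M$$
satisfies $A_s\succ0$ and $\operatorname{tr}(MA_s^{-1})\le1$. This holds for $s=0$, and $A_m\succ0$ implies the lemma.

Given $A=A_s$, we have $M\preceq A$. Thus $B=A-M/3\succeq\frac23A$. Put $D=\operatorname{tr}(MB^{-1}MB^{-1})$. Then $\operatorname{tr}(MB^{-1})\le\frac32$, and
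$$\operatorname{tr}(MB^{-1})-\operatorname{tr}(MA^{-1})=\tfrac13\operatorname{tr}(MA^{-1}MB^{-1})\le D/3.$$
Adding $v_iv_i^T$ to $B$ lowers $\operatorname{tr}(MB^{-1})$ by
$$\frac{v_i^TB^{-1}MB^{-1}v_i}{1+v_i^TB^{-1}v_i}.$$
Under $p$, the numerator has mean $D$ and the denominator has mean at most $\frac52$. So some $i$ lowers the trace by at least $2D/5\ge D/3$. ∎

**Lemma 4.** *For every smooth $F$, there is a reader of at most $d^{Cd}L$ coordinates of $Vz$ with*
$$\mathbb E(F(z)-\hat F)^2\le1/d+d^{Cd}\zeta(F)^2.$$

*Proof.* We read $d$ batches of at most $m\geq 12$ coordinates. Let $\mathcal F_r$ be the transcript after $r$ batches. Let $\Pi_r$ project onto the orthogonal complement $E_r$ of the rows read so far.

Given $\mathcal F_r$, the vector $z$ is standard Gaussian on a translate of $E_r$. We work on that translate, with rows $\Pi_rv_i$. Let $M_r$ and $\zeta_r$ be the matrix $M_F$ and the defect of the restricted function. Projections do not increase distances, so $\mathbb E\zeta_r^2\le\zeta(F)^2$.

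The matrices dominated by some $M=\sum_ip_i\Pi_rv_iv_i^T\Pi_r$ form a closed convex set. This set contains $bb^T$ for every $b\in\Pi_r\mathcal C$. Split the gradient into its nearest point in $\Pi_r\mathcal C$ and a remainder. We obtain
$$M_r\preceq2M+2M',\qquad M'\succeq0,\quad\operatorname{tr}M'=\zeta_r^2,$$
for some such $M$. Choose the next batch by applying Lemma 3 to $M$. There are finitely many batches, so the choice can be made measurably.

Compress $M_r$ to $E_{r+1}$. Let $E'$ be the span of its eigenvectors with eigenvalue above $12/m$, and let $\kappa$ be the sum of those eigenvalues. Then
$$\kappa\le\frac{6\dim E'}m+2\zeta_r^2\le\frac\kappa2+2\zeta_r^2,$$
so $\kappa\le4\zeta_r^2$.

Apply Proposition 1 conditionally, with $\Pi$ the projection onto $E_{r+1}\ominus E'$. Writing $J_r=\mathbb E|\Pi_r\nabla F|^2$, we get
$$\mathbb E\operatorname{var}(F\mid\mathcal F_r)\le J_r-J_{r+1}+\frac{J_0}d+d^{Cd}\big((12L/m)^{1/5}+\zeta(F)^2\big).$$
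The left side is nonincreasing in $r$, and $J_0\le2+2\zeta(F)^2$. Average over $r=0,\dots,d-1$, and take $m=\lceil d^{C'd}L\rceil$ with $C'$ large. Then $\hat F=\mathbb E[F\mid\mathcal F_d]$ has error at most $5/d+d^{Cd}\zeta(F)^2$. Replace $d$ by $5d$. ∎

To prove the theorem, scale so that $\sigma=1$ and write $x=\mu+Vz$. Convolution with a narrow Gaussian approximates $g$ uniformly by smooth robust scores. These have zero defect, so Lemma 4, with $2d$ in place of $d$, gives the result. ∎

### C. Sparse Coding Data

**Theorem 2.** *For every $d$ there is $N_0(d)$ such that the following holds for $N\ge N_0(d)$. For any sparse coding data and any robust score $g$, there is a reader that is given $\mathcal H_\tau(c)$, inspects at most $d^{Cd}\log N$ pixels, and achieves*
$$\mathbb E(g(x)-\hat g)^2\le\sigma^2/d.$$

*Remarks.*

1. The bounds are uniform over the dictionary, the number of atoms and the coefficient laws. We have not optimized the exponent 10 in $\tau$.
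2. The proof does not compare $g(x)$ with $g$ at a Gaussian input. It builds a different function on Gaussian space, shows that its defect is small, and transfers the resulting reader back.

*Proof.* Scale so that $\sigma=1$. All $o(1)$ terms refer to $N\to\infty$ with $d$ fixed, and are uniform in everything else.

The main case is $x=\sum_jY_j$, where the $Y_j$ are independent, centered and finitely supported, and
$$\|Y_j\|_\infty\le\tau=L^{-10},\qquad\sum_j\mathbb EY_j[i]^2\le1\quad\text{for all }i.\tag{5}$$
We may also assume $\mathbb Eg(x)=0$. The reduction to this case comes at the end.

Let the random vector $a_j$ list an orthonormal basis of the mean-zero functions of $Y_j$. It is centered and has identity covariance. We can write $Y_j=V_ja_j$ and $x=Va$, where $a$ has blocks $a_j$. The rows $v_i=(v_{ij})_j$ of $V$ satisfy $|v_i|\le1$ and $|v_{ij}|\le\tau$.

Call a polynomial *multi-affine* if it is affine in each block. There is a unique multi-affine $f$ with $f(a)=g(Va)$ on the support of $a$. We use two elementary properties of a multi-affine $p$ with homogeneous parts $p_k$.

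- The $p_k$ are orthogonal, and $\mathbb E|\nabla p|^2=\sum_kk\,\mathbb Ep_k^2$. These second moments are the same for all inputs with independent, centered blocks of identity covariance.
- The value $p(\rho a)$ is the conditional mean of $p$ after each block of $a$ is resampled with probability $1-\rho$. For Gaussian input, $p(\rho z)=U_\rho p(z)$.

**Lemma 5.** *For $0<t\le1$ and every $a$ in the support,*
$$\operatorname{dist}\big(\nabla f((1-t)a),\mathcal C\big)\le C/(tL^2).$$

*Proof.* First let $t=1$. Let $u$ be $\nabla f(0)$ minus its nearest point in $\mathcal C$, so that
$$\langle\nabla f(0),u\rangle=\|Vu\|_\infty+|u|^2.$$
The quantity $\langle\nabla_jf(0),a_j\rangle=\mathbb E[f\mid a_j]-\mathbb Ef$ is bounded by $2\tau$. Hence $|\langle u_j,a_j\rangle|\le3\tau$. By (2), the standard deviation of $f(a)$ is at most $B=C\sqrt L$. Thus $|u|\le|\nabla f(0)|\le B$.

Put $\theta=1/(2B)$. Let $a'$ have density $\prod_j(1+\theta\langle u_j,a_j\rangle)$ with respect to the law of $a$. Its blocks are independent, and $\mathbb Ea'=\theta u$. The part of the density of degree at least two has squared $L^2$ norm at most
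$$e^{\theta^2|u|^2}-1-\theta^2|u|^2\le\theta^4|u|^4.$$
Therefore
$$\mathbb Ef(a')-\mathbb Ef(a)\ge\theta\langle\nabla f(0),u\rangle-B\theta^2|u|^2=\theta\|Vu\|_\infty+\tfrac12\theta|u|^2.$$

Couple $a'_j$ and $a_j$ maximally, independently over $j$, and put $Y'_j=V_ja'_j$. For each pixel $i$,
$$\sum_j\mathbb E(Y'_j[i]-Y_j[i])^2\le2\theta\sum_j\mathbb E\big[|\langle u_j,a_j\rangle|\,Y_j[i]^2\big]\le2\theta\tau\sum_j|u_j||v_{ij}|\le\tau.$$
Robustness of $g$ and (2) now give
$$\mathbb Ef(a')-\mathbb Ef(a)\le\theta\|Vu\|_\infty+C\sqrt{\tau L}.$$
Comparing the two bounds yields $|u|^2\le CL\sqrt\tau=CL^{-4}$.

For general $t$, let $R$ contain each block independently with probability $t$. Let $I_R$ project onto the blocks in $R$, and put $a^R=a-I_Ra$. Since $\nabla_jf$ does not depend on block $j$,
$$t\,\nabla f((1-t)a)=\mathbb E_R\,I_R\nabla f(a^R).\tag{6}$$
Freeze the blocks outside $R$ and apply the case $t=1$. This gives $y^R\in\mathcal C$ with $|I_R\nabla f(a^R)-I_Ry^R|\le CL^{-2}$. For any unit vector $u$, (2) gives
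$$\mathbb E_R\langle u,(I_R-tI)y^R\rangle\le\mathbb E_R\Big\|\sum_j(\mathbf 1_{j\in R}-t)V_ju_j\Big\|_\infty\le C\tau L.$$
So the right side of (6) is within $CL^{-2}$ of $t\,\mathbb E_Ry^R\in t\mathcal C$. ∎

Take $t_0=L^{-3/2}$ and $f^\circ=f((1-t_0)\,\cdot)$. Resampling and (2) give
$$\|f-f^\circ\|_{L^2}\le C(\sqrt{t_0L}+\tau L)=o(1),$$
while Lemma 5 gives $\mathbb E|\nabla f^\circ|^2\le1+o(1)$.

From now on, let $t=1/d$ and $h=f((1-t)\,\cdot)$. Expanding $f^\circ$ by degree and using $(1-(1-t)^k)^2\le kt$, we obtain
$$\|f\|_{L^2}\le1+o(1),\qquad\|f-h\|_{L^2}\le d^{-1/2}+o(1).\tag{7}$$
Lemma 5 also gives $\|\nabla h\|_{L^2}\le1+o(1)$.

**Lemma 6.** *On Gaussian input, $\zeta(h)=o(1)$.*

*Proof.* Put $G(\omega)=\nabla f((1-t)\omega)$. Since $\nabla h=(1-t)G$ and $0\in\mathcal C$, it suffices to show that $\mathbb E\operatorname{dist}(G(z),\mathcal C)^2=o(1)$.

We first smooth the distance. Let $\delta=L^{-2}$ and
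$$\chi(y)=\delta\log\sum_{i,\pm}e^{\pm\langle v_i,y\rangle/\delta}.$$
Let $\Phi$ be the Legendre transform of $\frac12|y|^2+\chi(y)$. The transform of $\frac12|y|^2+\|Vy\|_\infty$ is $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$. Thus $\Phi$ is uniformly within $\delta\log2N=o(1)$ of the latter function.

We have $\nabla^2\Phi=(I+\nabla^2\chi\circ\nabla\Phi)^{-1}$, so $\|\nabla^2\Phi\|\le1$. The third derivative of $\chi$ is $\delta^{-2}$ times a third central moment of vectors in the unit ball. Hence $\nabla^2\Phi$ is $C\delta^{-2}$-Lipschitz. The second-order Taylor remainder of $\Phi$ at an increment $\Delta$ is therefore at most
$$C|\Delta|^2\min(1,|\Delta|/\delta^2)\le C\delta^{-2t}|\Delta|^{2+t}.\tag{8}$$

Put $G'(\omega)=\nabla f((1-t/2)\omega)$. Let $\Delta_j$ and $\Delta'_j$ be the parts of $G$ and $G'$ that are linear in block $j$. Then $\Delta_j(\omega)=\Delta'_j(\rho\omega)$, where $\rho=(1-t)/(1-t/2)$ satisfies $1+\rho^{-2}\ge2+t$.

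Identity (6) holds for any multi-affine $p$. If $|p|\le b$ on the support, then Bessel's inequality gives $|I_R\nabla p(a^R)|\le b$. Apply this, with $t/2$ in place of $t$, to $f(\cdot,a_j)-f(\cdot,0)$ as a function of the blocks other than $j$. That function is bounded by $2\tau$, so $|\Delta'_j(a)|\le4\tau/t$ on the support.

Now let $\omega=(a_A,z_{A^c})$ be any hybrid of original and Gaussian blocks. Use Jensen's inequality on the blocks in $A$ and hypercontractivity on the others:
$$\mathbb E|\Delta_j(\omega)|^{2+t}\le\mathbb E_{a_A}\Big(\mathbb E_z|\Delta'_j(a_A,z_{A^c})|^2\Big)^{1+t/2}\le(4\tau/t)^t\,\mathbb E|\Delta'_j(a)|^2.$$
The second step holds because the inner second moment is unchanged when $z_{A^c}$ is replaced by $a_{A^c}$. Moreover, by (7),
$$\sum_j\mathbb E|\Delta'_j|^2=\sum_kk(k-1)(1-t/2)^{2k-2}\,\mathbb Ef_k^2\le C/t^2.$$

Replace the blocks of $a$ by Gaussian blocks one at a time. The Taylor terms of order at most two cancel, so (8) gives
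$$|\mathbb E\Phi(G(z))-\mathbb E\Phi(G(a))|\le Ct^{-2}\big(4\tau/(t\delta^2)\big)^t=o(1).$$
Finally, $\mathbb E\Phi(G(a))=o(1)$ by Lemma 5. ∎

The next lemma shows that a reader with slightly noisy input cannot distinguish the two models, even though it chooses among all $N$ pixels.

**Lemma 7.** *Let $\ell\in\mathbb R^N$ have independent standard logistic entries. Let $\varphi:\mathbb R^N\to[-1,1]$ be computed by a $Q$-pixel reader, let $p$ be multi-affine, and let $Q\tau\le s\le1$. Then*
$$\big|\mathbb E[p(a)\varphi(Va+s\ell)]-\mathbb E[p(z)\varphi(Vz+s\ell)]\big|\le C\tau(Q/s)^3\big(\|p\|_{L^2}+\|\nabla p\|_{L^2}\big).$$

*Proof.* Let each block of $\omega$ independently equal $z_j$ with probability $u$, and $a_j$ otherwise. The derivative in $u$ of $\mathbb E[p(\omega)\varphi(V\omega+s\ell)]$ is $\sum_jD_j$, where $D_j$ is the effect of changing block $j$ from $a_j$ to $z_j$. We bound this sum uniformly in $u$.

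Fix $j$ and condition on the other blocks. Write
$$p=p^{(j)}+\langle b_j,\omega_j\rangle,\qquad V\omega=x^{(j)}+y,\qquad y=V_j\omega_j.$$
Let $S_j$ be the set of pixels read on input $x^{(j)}+s\ell$. If $\pi$ is the logistic density, adding $y$ multiplies the density of the transcript by
$$\Lambda(y)=\prod_{i\in S_j}\frac{\pi(\ell_i-y_i/s)}{\pi(\ell_i)}.$$

Put $r=\sum_{i\in S_j}|y_i|/s$. The first three derivatives of $\log\pi$ are bounded by 1. Hence $p\,\Lambda(y)$ differs from a polynomial of degree two in $\omega_j$ by at most
$$Ce^r\big(|p^{(j)}|\,r^3+|\langle b_j,\omega_j\rangle|\,r^2\big).$$

Let $\theta=Q\tau/s\le1$, and for a set $S$ of at most $Q$ pixels put
$$\alpha_j(S)^2=\frac Q{s^2}\sum_{i\in S}|v_{ij}|^2\le\theta^2.$$
Under either law of $\omega_j$, with $\alpha=\alpha_j(S_j)$,
$$\mathbb Er^2\le\alpha^2,\qquad\mathbb E[r^3e^r]\le C\theta\alpha^2,\qquad\mathbb E[r^4e^{2r}]\le C\theta^2\alpha^2.$$
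The first bound is Cauchy–Schwarz. The other two hold for $a_j$ because $r\le\theta$, and for $z_j$ because $r$ has subgaussian norm at most $C\alpha$. The polynomial terms cancel, so
$$|D_j|\le C\theta\,\mathbb E\big[|p^{(j)}|\,\alpha_j(S_j)^2+|b_j|\,\alpha_j(S_j)\big].\tag{9}$$

Let $S$ be the set read on the full input $V\omega+s\ell$. Since $\mathbb E_{\omega_j}\Lambda\ge\mathbb E_{\omega_j}e^{-r}\ge e^{-1}$, we may replace $S_j$ by $S$ in (9) at the cost of a factor $e$. The set $S$ is the same for every $j$, and $\sum_j\alpha_j(S)^2\le(Q/s)^2$.

Finally, $|p^{(j)}|\le|p|+|\langle b_j,\omega_j\rangle|$ and $\sum_j\mathbb E|b_j|^2=\mathbb E|\nabla p|^2$. Cauchy–Schwarz gives
$$\sum_j|D_j|\le C\theta\big((Q/s)^2\|p\|_{L^2}+(Q/s)\|\nabla p\|_{L^2}\big),$$
as required. ∎

We now construct the reader. Put $B=\log L$, $s_0=1/B$ and $s=L^{-2}$. Let $\gamma$ be an independent standard Gaussian vector in $\mathbb R^N$.

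Apply Lemma 4 to $h/2$, as a function of $(z,\gamma)$, with rows $\frac12(v_i,s_0e_i)$. The defect is at most $\zeta(h)+s_0=o(1)$. We obtain a reader $O$ of $Q\le d^{Cd}L$ pixels with
$$\mathbb E\big(h(z)-O(Vz+s_0\gamma)\big)^2\le4/d+o(1).\tag{10}$$
Each of the following three changes increases the left side by $o(1)$.

1. *Clip $O$ to $[-B,B]$.* Hypercontractivity and (7) give $\|h(z)\|_{L^{2+t}}\le2$. So clipping $h(z)$ changes it by $o(1)$ in $L^2$, and clipping is a contraction.

2. *Add $s\ell$ to the input.* Because of the noise $s_0\gamma$, a shift $y$ changes the law of the transcript by at most
$$\sqrt Q\,\|y\|_\infty/s_0\tag{11}$$
in total variation. This follows from the chain rule for relative entropy and Pinsker's inequality. Since $\mathbb E\|\ell\|_\infty\le CL$, the cost is $O(B^2\sqrt Q\,sL/s_0)=O(B^3L^{-1/2})$.

3. *Replace $z$ by $a$.* Expand the square. The term $\mathbb Eh^2$ is unchanged. For each fixed $\gamma$, Lemma 7 applies to $(p,\varphi)=(h,O/B)$ and to $(1,O^2/B^2)$. The cost is $O(B^2\tau(Q/s)^3)=O(B^2/L)$.

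Combining this with (7),
$$\mathbb E\big(g(x)-O(x+s\ell+s_0\gamma)\big)^2\le9/d+o(1).$$

If the $Y_j$ satisfy (5) but are not finitely supported, replace each by its conditional mean on a fine finite partition. This preserves (5) and moves $x$ uniformly by as little as we wish. Robustness and (11) carry the estimate back to the original $x$. Fixing good values of $\ell$ and $\gamma$ then gives a deterministic reader with error at most $10/d$, for large $N$.

It remains to treat general coefficients. Conditionally on $\mathcal H_\tau(c)$, the discarded terms $c_j\psi_j$ are independent and bounded by $\tau$. Let $\nu_{ij}\le\tau^2$ be the variance of $c_j\psi_j[i]$ given that $j$ is discarded. By the law of total variance,
$$\sum_j\Pr(j\text{ is discarded})\,\nu_{ij}\le\operatorname{var}x_i\le1.$$
So (2) shows that $\nu^2=\max_i\sum_{j\text{ discarded}}\nu_{ij}$ has mean at most 2, for large $N$.

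Put $\bar\nu=\max(\nu,2)$ and $x^*=\mathbb E[x\mid\mathcal H_\tau(c)]$. Conditionally, $(x-x^*)/\bar\nu$ satisfies (5), and $y\mapsto g(x^*+\bar\nu y)/\bar\nu$ is a robust score. The main case gives total error at most $10\,\mathbb E\bar\nu^2/d\le60/d$.

Rounding $x^*$ to a fine grid inside this score leaves only countably many conditional problems. This makes the reader measurable in $\mathcal H_\tau(c)$ at arbitrarily small cost. Replacing $d$ by $61d$ completes the proof. ∎

### D. Optimality and the Need for Adaptivity

**Theorem 3.** *In each of the following statements, for all large $N$, there are Gaussian data with $\sigma=1$ and a robust score with the stated property.*

*(a) Every estimate based on $c\log N$ adaptively chosen linear measurements has mean squared error at least $1/20$.*

*(b) For a given integer $k\ge1$, every estimate based on a fixed linear front end with $c_k(\log N)^k$ measurements has mean squared error at least $1/(300k)$. Here $c_k>0$ depends only on $k$.*

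*Remarks.*

1. At a fixed error $1/d$, with $d$ large, fixed front ends need $(\log N)^{\Omega(d)}$ measurements, while $O(\log N)$ adaptive pixels suffice.
2. The bounds also apply in the setting of Theorem 2. Split each Gaussian coefficient into many small independent parts. Then $\mathcal H_\tau$ retains nothing, with probability as close to one as we wish.

*Proof.* We use the fact that a 1-Lipschitz function on a subset of $\ell_\infty^N$ extends to a robust score. Unused pixels are set to zero.

(a) Let $m$ be the largest even integer with $5^m\le N$. Take the $v_i$ to be a $\frac12$-net of the unit sphere of $\mathbb R^m$. Then $\|Vz\|_\infty\ge|z|/2$, so $g(Vz)=|z|/2$ defines a robust score.

We may assume that exactly $m/2$ linearly independent measurements of $z$ are made. Afterwards, $|z|^2$ is a known $\chi^2_{m/2}$ variable plus another that is independent of the transcript. By the central limit theorem, the mean conditional variance of $|z|$ is at least $\frac14-o(1)$. The error is thus at least $\frac1{16}-o(1)$.

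(b) Let $z=(y_1,\dots,y_k,Z)$, with $y_r\in\mathbb R^m$ and $Z\in(\mathbb R^m)^{\otimes k}$. Let $\|Z\|_{\rm inj}$ be the maximum of $Z(u_1,\dots,u_k)$ over unit vectors. Define
$$\Theta(z)=m^{-k/2}Z(y_1,\dots,y_k),\qquad\|z\|_*^2=\sum_r|y_r|^2+\|Z\|_{\rm inj}^2.$$

The pixels are the inner products of $(y_1,\dots,y_k,Z(u_1,\dots,u_k))$ with the points of a $\frac14$-net of the unit sphere of $\mathbb R^{km+1}$. Here each $u_r$ ranges over a $\frac1{4k}$-net of the unit sphere of $\mathbb R^m$. Every pixel has variance 1, and $\|Vz\|_\infty\ge\frac9{16}\|z\|_*$. There are at most $e^{C_km}$ pixels, so we may take $m=\lfloor L/C_k\rfloor$.

With probability $1-o(1)$, the following hold for all $r$:
$$|y_r|\le(1+\tfrac1k)\sqrt m,\qquad|\nabla_{y_r}\Theta|\le3,\qquad\|Z\|_{\rm inj}\le C_k\sqrt m,\qquad|\Theta|\le m^{1/4}.$$
The first two follow from concentration of Gaussian norms, after conditioning on the $y$'s for the second. The third follows from a union bound over the net, and the last from $\mathbb E\Theta^2=1$.

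Consider two points of this good set at $\|\cdot\|_*$-distance $D$. If $D>m^{1/4}$, their values of $\Theta$ differ by at most $2D$. Otherwise, expand the difference multilinearly. The first-order terms total at most $3\sqrt{k+1}\,D$. Each term of order $l\ge2$ is at most $C_kD(D/\sqrt m)^{l-1}=o(D)$. Thus $\Theta$ is $4\sqrt{k+1}$-Lipschitz on the good set.

It follows that some robust score $g(Vz)$ equals $\Theta/(8\sqrt{k+1})$ on the good set. Both functions have bounded fourth moments, by Gaussian concentration and hypercontractivity respectively. They therefore differ by $o(1)$ in $L^2$.

Given $Q$ fixed measurements, reveal all the $y_r$ as well. The remaining information is $PZ$, for a fixed orthogonal projection $P$ of rank at most $Q$. The conditional mean of $\Theta$ is $m^{-k/2}(PZ)(y_1,\dots,y_k)$, whose second moment is at most $Q/m^k$. For $Q\le m^k/2$, the error in estimating $g$ is thus at least $\frac1{128(k+1)}-o(1)$. ∎

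## VI. Examples

### A. Choice of Basis

Let the coefficients in an orthonormal basis be independent. Each is zero with probability $1-K/N$, and otherwise equals $\pm\sigma\sqrt{N/K}$ with a random sign. Assume $2L^{20}\le K\le N/2$.

In the pixel basis, distinct data points are at least $\sigma$ apart. Every function of the data with values $\pm\sigma/2$ therefore extends to a robust score. This includes the parity of the support size, whose bias is at most $e^{-K}$ even after half the pixels have been read. So the front end cannot be omitted from Theorem 2.

In the DCT basis, $\|\psi_j\|_\infty\le\sqrt{2/N}$, and the front end retains nothing. Every robust score is then close to a function of $O(\log N)$ adaptively read pixels. The authors of [1] expected localized bases to suit their defense better than the DCT. In this model, the DCT limits what *any* defense can compute robustly.

### B. Shift-Invariant Classifiers

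Singla et al. [19] observed that shift invariance can reduce robustness. Proposition 1 gives a spectral obstruction that holds for every architecture.

**Corollary 1.** *Let $x$ be Gaussian with covariance $\Sigma$ and pixel variance $\sigma^2$. Suppose that a transitive group of pixel permutations preserves both the law of $x$ and a binary classifier, and that both decisions have probability bounded away from zero. If*
$$\|\Sigma\|/\operatorname{tr}\Sigma=o(1/\log N),$$
*then a perturbation of size $o(\sigma)$ changes the decision with probability $1-o(1)$.*

*Remark.* The order $1/\log N$ is sharp. Index the pixels by $s\in\{\pm1\}^m$ and put $x_s=\langle s,z\rangle/\sqrt m$. Then $\|\Sigma\|/\operatorname{tr}\Sigma=1/\log_2N$. The invariant robust score $\max_sx_s=\|z\|_1/\sqrt m$ is asymptotically normal with variance $1-2/\pi$. Thresholding it at its median gives a balanced classifier with margins of constant order.

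*Proof.* Take $\sigma=1$ and $V=\Sigma^{1/2}$, which commutes with the group. The signed distance $g$ is invariant, and so are its isotropic Gaussian smoothings. For such a smoothing, the matrix $M_F$ is invariant too.

As in Lemma 4, $M_F\preceq V\operatorname{diag}(p)V$ for some probability vector $p$. Averaging over the group gives $M_F\preceq\Sigma/N$. Proposition 1, with $\Pi=I$ and $d\to\infty$ slowly, now yields $\operatorname{var}g(x)\to0$.

Both $\{g\ge0\}$ and $\{g\le0\}$ have probability bounded away from zero. Chebyshev's inequality therefore forces $\mathbb Eg(x)\to0$. So the distance $|g(x)|$ to the decision boundary tends to zero in probability. ∎

## References

[1] Z. Marzi, S. Gopalakrishnan, U. Madhow and R. Pedarsani, "Sparsity-based defense against adversarial attacks on linear classifiers," arXiv:1801.04695.

[2] S. Gopalakrishnan, Z. Marzi, M. Cekic, U. Madhow and R. Pedarsani, "Robust adversarial learning via sparsifying front ends," arXiv:1810.10625.

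[3] A. Pal, J. Sulam and R. Vidal, "Adversarial examples might be avoidable: The role of data concentration in adversarial robustness," arXiv:2309.16096.

[4] J. Kahn, G. Kalai and N. Linial, "The influence of variables on Boolean functions," *FOCS*, 1988.

[5] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, 1998.

[6] H. Hatami, "A structure theorem for Boolean functions with small total influences," *Ann. of Math.*, 2012.

[7] T. Austin, "On the failure of concentration for the $\ell_\infty$-ball," arXiv:1309.3315.

[8] D. Cordero-Erausquin and M. Ledoux, "Hypercontractive measures, Talagrand's inequality, and influences," arXiv:1105.4533.

[9] F. Koehler, N. Lifshitz, D. Minzer and E. Mossel, "Influences in mixing measures," arXiv:2307.07625.

[10] A. De, S. Nadimpalli, R. O'Donnell and R. Servedio, "Sparsifying suprema of Gaussian processes," arXiv:2411.14664.

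[11] S. Nadimpalli, "Optimal sparsification of Gaussian processes," arXiv:2606.19763.

[12] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," arXiv:1612.04346.

[13] E. Lieb and M. B. Ruskai, "Proof of the strong subadditivity of quantum-mechanical entropy," *J. Math. Phys.*, 1973.

[14] J. Batson, D. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[15] E. Mossel, R. O'Donnell and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Ann. of Math.*, 2010.

[16] V. Chernozhukov, D. Chetverikov and K. Kato, "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," *Ann. Statist.*, 2013.

[17] H. Deng and C.-H. Zhang, "Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors," *Ann. Statist.*, 2020.

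[18] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.

[19] V. Singla, S. Ge, R. Basri and D. Jacobs, "Shift invariance can reduce adversarial robustness," *NeurIPS*, 2021.
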